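\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Gn}{\widehat{G}_n}
\newcommand{\rb}{\overline{r}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Convergence Rates\\ for Gaussian Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, Yang and Jordan showed that the maximum likelihood estimator in an over-specified Gaussian mixture of algebraically independent experts converges at the rate $(\log n/n)^{1/4}$, and gave an accompanying minimax lower bound. We give a short, self-contained proof of both statements. We fix the covariate, pass to the characteristic function of the response, and read three coefficients of a quartic polynomial. Only one of the three original independence conditions is needed. The lower bound comes from perturbing two mixing weights. We also make explicit a separation property that the original proof uses and without which the theorem is false.
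\end{abstract}

\noindent\textbf{Keywords:} mixture of experts, over-specification, inverse bound, characteristic function, Wasserstein distance.

\section{Introduction}

A Gaussian mixture of experts \citep{JJNH} describes a response by a mixture of normal regressions. When too many experts are fitted, several of them can gather around one true expert, and the spread of their means can imitate a change of variance. How fast the parameters are estimated depends on whether the covariate tells these two effects apart.

For ordinary finite mixtures, rates are obtained from \emph{inverse bounds}, which control a distance between mixing measures by a distance between densities. The method goes back to \citet{Chen} and \citet{Nguyen}; see \citet{NW} for a survey. For mixtures without covariates, inverse bounds have also been proved by Fourier methods \citep{GvH} and by polynomial test functions \citep{NLRH}.

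For Gaussian experts with covariate-free gating, \citet{HYJ} found a condition, \emph{algebraic independence}, under which the maximum likelihood estimator (MLE) has rate $n^{-1/4}$ up to a logarithm. Their proof expands the density in the parameters, regroups the derivatives by the heat equation, normalizes by the largest coefficient, and applies Fatou's lemma. This gives a local bound, which an identifiability theorem and a second compactness argument make global. The density rate is taken from empirical process theory, and the lower bound requires another expansion. The Taylor--Fatou scheme remains in use \citep[for example,][]{KLNH}. \citet{DDN} treat general kernels, taking second-order identifiability of the conditional densities as a hypothesis.

This paper proves the theorem of \citet{HYJ} by a shorter route. No result about mixture models or empirical processes is used.

\subsection{Setting}

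Let $f(\cdot|\mu,\sigma)$ be the normal density with mean $\mu$ and standard deviation $\sigma$. Given expert functions $h_1,h_2$ and a discrete probability measure $G=\sum_j\pi_j\delta_{(\theta_{1j},\theta_{2j})}$, put
\[
g_G(y|x)=\sum_j\pi_j f\bigl(y\,|\,h_1(x,\theta_{1j}),h_2(x,\theta_{2j})\bigr).
\]
We observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with conditional density $g_{G_0}$. The unknown $G_0$ has $k_0$ atoms, and we fit at most $k$ atoms, where $k>k_0$.

\subsection{Generalized transportation distance}

Let $q$ be the dimension of $\eta=(\theta_1,\theta_2)$. For a vector $\kappa$ of $q$ positive integers, put $r=\|\kappa\|_\infty$ and
\[
c_\kappa(\Delta)=\sum_{u=1}^q|\Delta^{(u)}|^{\kappa_u},
\qquad
\Wt_\kappa(G,G')=\Bigl(\inf_\Pi\int c_\kappa(\eta-\eta')\,d\Pi(\eta,\eta')\Bigr)^{1/r},
\]
where $\Pi$ ranges over the couplings of $G$ and $G'$. The cost $\|\eta-\eta'\|^r$ gives the usual Wasserstein metric $W_r$. In particular $\Wt_{(2,\dots,2)}=W_2$.

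\subsection{Main contribution}

\begin{itemize}
\item \textbf{The inverse bound.} At a fixed covariate, changing an expert's parameters multiplies its characteristic function by $\exp(at+bt^2/2)$, where $t$ is imaginary. We truncate this exponential and obtain a quartic in $t$. Its constant term controls the weights. Its $t^4$ coefficient is a sum of squares and controls the variance parameters. Its $t^2$ coefficient then controls the mean parameters. The bound is global from the start, and two of the three independence conditions are never used.
\item \textbf{The statistical bounds.} The density rate follows from one net and Markov's inequality. For the lower bound we keep the atoms fixed and move mass $n^{-1/2}$ between two of them, so nothing is expanded.
\end{itemize}

Several ingredients are borrowed. Arguing by contradiction, with atoms grouped by their limits, is the scheme of \citet{Chen}, \citet{Nguyen} and \citet{HYJ}. Ordering Gaussian transforms by growth is due to \citet{Teicher}. Fourier transforms and the positivity of second-order terms appear in \citet{GvH}. \citet{ZZ} use the generating function $\sum_j\pi_j\exp(a_jt+b_jt^2)$ and sums of squares to study the polynomial systems of the dependent case. The affinity bound for likelihood ratios is classical \citep[see][]{WS}, as is Le Cam's two-point method \citep{Yu}. Weight perturbations give Wasserstein lower bounds in \citet{SP} and, for Gaussian mixtures, in \citet[Section 7.3]{Pre}.

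\paragraph{Organization.} Section~\ref{sec:background} gives the assumptions. Section~\ref{sec:indep} states the main theorem. Section~\ref{sec:dep} states a theorem on dependent experts that follows from the same lemmas. The proofs are in Section~\ref{sec:proofs} and the appendix.

\paragraph{Notation.} We write $V(p,p')=\frac12\int|p-p'|$ and $h^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2=1-\int\sqrt{pp'}$, so that $V\le\sqrt2\,h$. The norm $\|\cdot\|$ is Euclidean. ``Almost every $x$'' refers to the law of $X$. Numbered items of \citet{HYJ} are those of the revised version.

\section{Background}\label{sec:background}

\subsection{Problem setup}

The covariate has density $\overline f$ on a compact set $\mathcal X\subset\R^d$, and $p_G(x,y)=g_G(y|x)\overline f(x)$. The parameter space is $\Omega=\Omega_1\times\Omega_2$, with $\Omega_i\subset\R^{q_i}$ compact and $q=q_1+q_2$. We denote the mean and variance of an expert by
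\[
\mu(x,\eta)=h_1(x,\theta_1),\qquad v(x,\eta)=h_2^2(x,\theta_2).
\]
Let $\Ocal_k(\Omega)$ be the set of probability measures on $\Omega$ with at most $k$ atoms. The MLE $\Gn$ maximizes $\prod_i g_G(Y_i|X_i)$ over a class $\Gcal\subset\Ocal_k(\Omega)$ that contains $G_0$. The main case is $\Gcal=\Ocal_k(\Omega)$. The experts, $\overline f$ and $k$ are fixed throughout.

\subsection{Identifiability, smoothness, and density estimation}

The standing assumptions are the following.
\begin{itemize}
\item[(A.1)] The experts are twice differentiable in their parameters on a neighborhood of $\Omega$. On $\mathcal X\times\Omega$ they satisfy $|h_1|\le\overline\mu$ and $0<\underline\gamma\le h_2\le\overline\gamma$. Each $h_i(x,\cdot)$ is Lipschitz on $\Omega_i$ with constant $L(x)$, where $\E L(X)<\infty$.
\item[(A.2)] If $\eta\ne\eta'$, then $(\mu(x,\eta),v(x,\eta))\ne(\mu(x,\eta'),v(x,\eta'))$ for almost every $x$.
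\end{itemize}

The Lipschitz clause and (A.2) are not displayed in the theorem of \citet{HYJ}, but its proof uses both. Their Appendix~C takes differentiability to include a Lipschitz bound uniform in the covariate. Step~3 of their Section~5.1.1 separates, at almost every covariate, the Gaussian terms that belong to distinct parameters, and this is (A.2). \citet{DDN} call this kind of separation complete identifiability.

The printed identifiability condition of \citet[Definition 1]{HYJ} is imposed on $h_1$ and $h_2$ separately. It asks that a finite set of parameters be determined by the unordered lists of values it produces at almost every $x$. This implies (A.2) when $\mu$ and $v$ are real analytic in $x$ on $\R^d$, because a nonzero analytic function vanishes only on a null set. In general, the printed condition does not suffice for the theorem.

\begin{example}\label{ex:counter}
Let $X$ be uniform on $[-1,1]$, let $\Omega=[0,2\pi]^2$, and write $x_\pm=\max\{\pm x,0\}$. Take
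\[
h_1=\theta_1x_++x_-\sin(\theta_1+x),\qquad h_2^2=2+\theta_2x_-+x_+\sin(\theta_2+x).
\]
Assumption (A.1) holds. The printed condition holds because $h_1(x,\cdot)$ is injective for $x>0$ and $h_2(x,\cdot)$ is injective for $x<0$. For $x>0$ the parameter derivatives of $\mu$ and $v$ are $x$ and $x\cos(\theta_2+x)$, so (O.1)--(O.3) below hold too. Nevertheless,
\[
\tfrac12\delta_{(0,0)}+\tfrac12\delta_{(2\pi,2\pi)}
\qquad\text{and}\qquad
\tfrac12\delta_{(0,2\pi)}+\tfrac12\delta_{(2\pi,0)}
\]
give the same density. Indeed, they have the same marginals, and on these four atoms an expert depends only on $\theta_1$ when $x>0$ and only on $\theta_2$ when $x<0$. No estimator is consistent at both measures.
\end{example}

We use the following density rate, which is proved in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:density}
Assume (A.1) and put $m=k(q+1)$. There is a constant $C$ such that, for all $n\ge1$ and $s>0$,
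\[
\Prob\bigl(h^2(p_{\Gn},p_{G_0})\ge s\bigr)\le Cn^{2m}e^{-ns}.
\]
\end{proposition}

\section{Algebraically independent expert functions}\label{sec:indep}

Write $\partial_u\mu$ and $\partial_iv$ for the derivatives with respect to $\theta_1^{(u)}$ and $\theta_2^{(i)}$, and $\nabla\mu$, $\nabla v$ for the corresponding gradients. Functions of $x$ are called linearly independent if no nontrivial linear combination of them vanishes almost everywhere.

\begin{definition}[\citealp{HYJ}]
The experts are \emph{algebraically independent} if, at every $\eta\in\Omega$, each of the following families is linearly independent:
\begin{itemize}
\item[(O.1)] the $\partial_iv$ together with the products $\partial_u\mu\,\partial_{u'}\mu$, $u\le u'$;
\item[(O.2)] the products $\partial_iv\,\partial_{i'}v$, $i\le i'$;
\item[(O.3)] the products $\partial_u\mu\,\partial_iv$.
\end{itemize}
\end{definition}

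The basic example is $h_1=\theta_1^\top X$ with $h_2^2=\theta_2$.\footnote{\citet{HYJ} mention a convention for derivatives that vanish identically, but they state that their definition is equivalent to the one above, and they use it in this form. Vanishing derivatives cannot simply be discarded. For $h_1=\theta_1^3X$ and $h_2^2=\theta_2$, the densities of $\delta_{(\theta,1)}$ and $\delta_{(0,1)}$ are at distance $O(|\theta|^3)$, which violates the inverse bound behind both their proof and ours.}

\begin{theorem}[cf.\ \citealp{HYJ}, Theorem 1]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] (Convergence rate of the MLE) Assume (A.1) and (A.2), and assume that (O.1) holds at the atoms of $G_0$. For every $c>0$ there are constants $C_0$ and $C$, depending on $G_0$, $\Omega$ and $c$, such that for all $n\ge2$,
\[
\Prob\bigl(W_2(\Gn,G_0)>C_0(\log n/n)^{1/4}\bigr)\le Cn^{-c}.
\]
\item[(b)] (Minimax lower bound) Suppose $\Omega$ has more than one point. There is $c'>0$, depending only on $\Omega$, such that for all expert functions, all vectors $\kappa'$ of positive integers, and all $n\ge1$,
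\[
\inf_{\overline G_n}\ \sup_{G\in\Ocal_k(\Omega)\setminus\Ocal_{k_0-1}(\Omega)}
\E_{p_G}\Wt_{\kappa'}(\overline G_n,G)\ \ge\ c'\,n^{-1/(2\|\kappa'\|_\infty)},
\]
where $\overline G_n$ ranges over all estimators with values in $\Ocal_k(\Omega)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. Both parts go somewhat beyond the original.

Part (a) does not need (O.2) or (O.3). These conditions are absent from the first arXiv version of \citet{HYJ}, but the revised version adds them and uses them in the proof. Its Theorems~7 and~8 treat two models that satisfy (O.1) and violate (O.2) or (O.3). When the variances are bounded away from zero, both are special cases of Theorem~\ref{thm:main}.

Part (b) was originally stated for $\kappa'\in\{1,2\}^q$ other than $(2,\dots,2)$. Here it also covers $W_2$, the loss of part (a). Note that (a) concerns a fixed $G_0$, whereas (b) concerns the worst case. In over-specified mixtures the worst-case rate can be strictly slower than the pointwise rate \citep{HK}.

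\section{Algebraically dependent expert functions}\label{sec:dep}

This section is not needed for Theorem~\ref{thm:main}. It records that the same lemmas handle the basic model in which (O.1) fails.

Let $\rb$ be the least $r$ for which the system
\begin{equation}\label{eq:system}
\sum_{j=1}^{k-k_0+1}\lambda_j\sum_{n_1+2n_2=l}\frac{A_j^{n_1}B_j^{n_2}}{n_1!\,n_2!}=0,\qquad l=1,\dots,r,
\end{equation}
has no real solution with all $\lambda_j>0$ and some $A_j\ne0$. This number was introduced by \citet{HN}, and \citet{ZZ} show that $\rb=2(k-k_0+1)$. We use only two simple facts. First, a solution with fewer terms extends to a solution of \eqref{eq:system} by splitting a weight. Second, $\rb\ge4$, since $\lambda=(1,1)$, $A=(1,-1)$, $B=(-\frac12,-\frac12)$ solves the first three equations.

\begin{theorem}[cf.\ \citealp{HYJ}, Theorem 2]\label{thm:dep}
Let $d=1$, $h_1=\theta_1^{(1)}+\theta_1^{(2)}X$ and $h_2^2=\theta_2$, with $\Omega_2\subset(0,\infty)$. Let $\Gcal$ consist of the measures in $\Ocal_k(\Omega)$ whose weights are all at least some $\overline c_0>0$, and suppose $G_0\in\Gcal$. Put $\kappa=(\rb,2,\lceil\rb/2\rceil)$. For every $c>0$ there are constants $C_0$ and $C$ such that for all $n\ge2$,
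\[
\Prob\bigl(\Wt_\kappa(\Gn,G_0)>C_0(\log n/n)^{1/(2\rb)}\bigr)\le Cn^{-c}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofdep}. The lower bound that accompanies this result in \citet{HYJ} is contained in Theorem~\ref{thm:main}(b).

\section{Proofs of key results}\label{sec:proofs}

Fix $\kappa$ and let $r=\|\kappa\|_\infty$. For the upper bounds it suffices to find a constant $K$ with
\begin{equation}\label{eq:inverse}
\Wt_\kappa^r(G,G_0)\le K\,V(p_G,p_{G_0})\qquad\text{for all }G\in\Gcal.
\end{equation}
Indeed, take $s=(2m+c)\log n/n$ in Proposition~\ref{prop:density}. Outside an event of probability at most $Cn^{-c}$, inequality \eqref{eq:inverse} gives $\Wt_\kappa^r(\Gn,G_0)\le K\sqrt{2s}$. We prove \eqref{eq:inverse} with two lemmas.

\begin{lemma}\label{lem:linear}\leavevmode
\begin{itemize}
\item[(a)] Let $u_1,\dots,u_N$ be linearly independent functions on a set $T$. If a sequence of linear combinations of them tends to zero pointwise on $T$, then the coefficients tend to zero.
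\item[(b)] For finitely many distinct real pairs $(\mu_i,v_i)$, the functions $t^l\exp(\mu_it+v_it^2/2)$, $l\ge0$, are linearly independent on the imaginary axis.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vectors $(u_1(t),\dots,u_N(t))$, $t\in T$, span an $N$-dimensional space, so $N$ of them form an invertible matrix. This matrix maps the coefficient vectors to a sequence tending to zero.

(b) Suppose $\sum_iQ_i(t)\exp(\mu_it+v_it^2/2)=0$ on the imaginary axis, with polynomials $Q_i$ not all zero. By analyticity the relation holds on $\mathbb C$. Among the $i$ with $Q_i\ne0$, take the one whose $(v_i,\mu_i)$ is lexicographically largest. Divide by its exponential and let $t\to+\infty$. Then $Q_i(t)\to0$, which is impossible for a nonzero polynomial.
\end{proof}

Now suppose that \eqref{eq:inverse} fails for every $K$. Then there is a sequence of measures $G\in\Gcal\setminus\{G_0\}$ with $V(p_G,p_{G_0})=o(\Wt_\kappa^r(G,G_0))$. We omit the index of this sequence, and all limits are taken along it. By compactness we may assume that $G=\sum_j\pi_j\delta_{\eta_j}$ has a fixed number of atoms and that each $\eta_j$ converges to some $z_j\in\Omega$. We do not assume that $G\to G_0$.

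Let $Z$ be the fixed finite set formed by the $z_j$ and the atoms of $G_0$. For $z\in Z$ put $J_z=\{j:z_j=z\}$, and define
\begin{gather*}
\Delta_j=(\Delta_{1j},\Delta_{2j})=\eta_j-z_j,\qquad
w_z=\sum_{j\in J_z}\pi_j-G_0(\{z\}),\\
D=\sum_j\pi_jc_\kappa(\Delta_j)+\sum_{z\in Z}|w_z|.
\end{gather*}
Finally, put $a_j=\mu(x,\eta_j)-\mu(x,z_j)$ and $b_j=v(x,\eta_j)-v(x,z_j)$. These are functions of $x$.

\begin{lemma}\label{lem:key}
Assume (A.1) and (A.2). Then $D>0$, and along a subsequence the following holds. For almost every $x$ and every $z\in Z$, each coefficient of the polynomial
\[
P_z(t)=w_z+\sum_{j\in J_z}\pi_j\sum_{l=1}^r\frac{(a_jt+b_jt^2/2)^l}{l!}
\]
is $o(D)$.
\end{lemma}

\begin{proof}
To couple $G$ with $G_0$, move as much mass as possible from the atoms $\eta_j$, $j\in J_z$, to $z$. The mass left over is $\frac12\sum_z|w_z|$, and it can be moved at bounded cost per unit. Hence $0<\Wt_\kappa^r(G,G_0)=O(D)$, and so $V(p_G,p_{G_0})=o(D)$.

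Convergence in mean implies almost sure convergence along a subsequence. We may therefore assume that, for almost every $x$,
\[
\int|g_G(y|x)-g_{G_0}(y|x)|\,dy=o(D).
\]
Fix such an $x$ at which the pairs $(\mu(x,z),v(x,z))$, $z\in Z$, are distinct. By (A.2) this excludes only a null set. Put $e_\eta(t)=\exp(\mu(x,\eta)t+v(x,\eta)t^2/2)$. For imaginary $t$ we have $|e^{ty}|=1$, so integrating against $e^{ty}$ gives
\[
\sum_j\pi_je_{\eta_j}(t)-\sum_{z\in Z}G_0(\{z\})\,e_z(t)=o(D).
\]
Here $e_{\eta_j}(t)=e_{z_j}(t)\exp(a_jt+b_jt^2/2)$, and $a_j,b_j=O(\|\Delta_j\|)$. Truncate the last exponential after its $r$th power. The total error is $O(\sum_j\pi_j\|\Delta_j\|^{r+1})$, which is $o(D)$ because $\Delta_j\to0$ and $\|\Delta_j\|^r=O(c_\kappa(\Delta_j))$. Thus
\[
\sum_{z\in Z}\frac{P_z(t)}{D}\,e_z(t)\to0\qquad\text{for each imaginary }t.
\]
The functions $t^le_z(t)$, with $0\le l\le2r$ and $z\in Z$, do not change along the sequence. They are linearly independent by Lemma~\ref{lem:linear}(b), so Lemma~\ref{lem:linear}(a) gives the claim.
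\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsubsection{Proof of part (a)}

Take $\kappa=(2,\dots,2)$ and suppose that \eqref{eq:inverse} fails. Then $D=\sum_j\pi_j\|\Delta_j\|^2+\sum_z|w_z|$. With all sums taken over $j\in J_z$, the polynomial of Lemma~\ref{lem:key} is
\[
P_z(t)=w_z+t\sum\pi_ja_j+\frac{t^2}{2}\sum\pi_j(a_j^2+b_j)+\frac{t^3}{2}\sum\pi_ja_jb_j+\frac{t^4}{8}\sum\pi_jb_j^2.
\]
We show that every term of $D$ is $o(D)$.

\paragraph{Step 1 -- The constant term.} We have $w_z=o(D)$ for all $z\in Z$. If $z$ is not an atom of $G_0$, then $w_z=\sum\pi_j$, and so $\sum\pi_j\|\Delta_j\|^2=o(D)$ as well.

From now on, let $z$ be an atom of $G_0$. For fixed $x$ and $j\in J_z$, with gradients evaluated at $z$,
\begin{equation}\label{eq:linearize}
a_j=\nabla\mu^\top\Delta_{1j}+O(\|\Delta_{1j}\|^2),\qquad
b_j=\nabla v^\top\Delta_{2j}+O(\|\Delta_{2j}\|^2).
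\end{equation}

\paragraph{Step 2 -- The coefficient of $t^4$.} Its terms are nonnegative, so $\sqrt{\pi_j/D}\;b_j\to0$ for each $j\in J_z$. Since $\sqrt{\pi_j/D}\,\|\Delta_j\|\le1$ and $\Delta_j\to0$, equation \eqref{eq:linearize} gives
\[
\nabla v^\top\bigl(\sqrt{\pi_j/D}\;\Delta_{2j}\bigr)\to0\qquad\text{for almost every }x.
\]
By (O.1), the functions $\partial_iv$ are linearly independent on any set of probability one. Lemma~\ref{lem:linear}(a) yields $\pi_j\|\Delta_{2j}\|^2=o(D)$.

\paragraph{Step 3 -- The coefficient of $t^2$.} Substitute \eqref{eq:linearize} into $\sum\pi_j(a_j^2+b_j)=o(D)$. The error is $O\bigl(\sum\pi_j(\|\Delta_{1j}\|^3+\|\Delta_{2j}\|^2)\bigr)$, which is $o(D)$ by Step~2 and because $\Delta_j\to0$. Therefore
\[
\nabla\mu^\top\Bigl(\sum\pi_j\Delta_{1j}\Delta_{1j}^\top\Bigr)\nabla\mu
+\nabla v^\top\sum\pi_j\Delta_{2j}=o(D)\qquad\text{for almost every }x.
\]
The left side is a linear combination of the family in (O.1), so each of its coefficients is $o(D)$ by Lemma~\ref{lem:linear}(a). Adding the coefficients of the squares $(\partial_u\mu)^2$ gives $\sum\pi_j\|\Delta_{1j}\|^2=o(D)$.

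\medskip
The three steps show that $D=o(D)$, which contradicts $D>0$. Hence \eqref{eq:inverse} holds, and part (a) follows.\qed

\subsubsection{Proof of part (b)}

Put $r=\|\kappa'\|_\infty$ and $R=\max\{1,\diam\Omega\}$. If $\|\Delta\|\le R$, then
\[
c_{\kappa'}(\Delta)\ge\max_u\bigl(|\Delta^{(u)}|/R\bigr)^r\ge\bigl(\|\Delta\|/(R\sqrt q)\bigr)^r.
\]
Thus $\Wt_{\kappa'}\ge W_r/(R\sqrt q)$, and it suffices to treat the metric $W_r$.

Choose $\zeta,\zeta'\in\Omega$ at distance $\diam\Omega$. Let $H$ be uniform on a set of $\max\{k_0,2\}$ points of $\Omega$ that contains both. With $\varepsilon=1/(8\sqrt n)$, define
\[
G_\pm=\frac{1-\varepsilon}{2}(\delta_\zeta+\delta_{\zeta'})+\varepsilon H\pm\varepsilon(\delta_\zeta-\delta_{\zeta'})
\ \in\ \Ocal_k(\Omega)\setminus\Ocal_{k_0-1}(\Omega).
\]
Any transport from $G_+$ to $G_-$ takes mass at least $2\varepsilon$ away from $\zeta$, and at most $\varepsilon$ of it can end outside $\{\zeta,\zeta'\}$. Hence $W_r(G_+,G_-)\ge\varepsilon^{1/r}\diam\Omega$.

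Write $p_\pm=p_{G_\pm}$, $\varphi=p_{\delta_\zeta}$ and $\psi=p_{\delta_{\zeta'}}$. Then
\[
h^2(p_+,p_-)\le\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}
\le\frac{2\varepsilon^2}{1-\varepsilon}\int\frac{(\varphi-\psi)^2}{\varphi+\psi}\le8\varepsilon^2.
\]
So the $n$-fold products satisfy $V(p_+^{\otimes n},p_-^{\otimes n})\le\sqrt{2n}\,h(p_+,p_-)\le\frac12$.

For any estimator, $W_r(\overline G_n,G_+)+W_r(\overline G_n,G_-)\ge W_r(G_+,G_-)$. Integrate this against $\min\{p_+^{\otimes n},p_-^{\otimes n}\}$, which has mass at least $\frac12$. We obtain
\[
\max_\pm\E_{p_\pm}W_r(\overline G_n,G_\pm)\ge\frac{\varepsilon^{1/r}\diam\Omega}{4}\ge\frac{\diam\Omega}{32}\,n^{-1/(2r)}.
\]
This proves part (b) with $c'=\diam\Omega/(32R\sqrt q)$.\qed

\subsection{Proof of Theorem~\ref{thm:dep}}\label{sec:proofdep}

Assumption (A.1) holds by compactness, and (A.2) holds because $X$ has a density. Suppose that \eqref{eq:inverse} fails, and apply Lemma~\ref{lem:key} with $r=\rb$. Write $\Delta_j=(\alpha_j,\beta_j,b_j)$, so that $a_j=\alpha_j+\beta_jx$. Then $P_z$ is a polynomial in $t$ and $x$. The powers of $x$ are linearly independent, so by Lemma~\ref{lem:linear}(a) the coefficient of each monomial $t^lx^i$ is $o(D)$.

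\paragraph{Step 1 -- Weights and slopes.} The constant term gives $w_z=o(D)$. As $D$ is bounded, $w_z\to0$. Since $\pi_j\ge\overline c_0$, every $z\in Z$ is an atom of $G_0$. No $J_z$ is empty, and therefore $|J_z|\le k-k_0+1$. The coefficient of $t^2x^2$ gives $\sum_{j\in J_z}\pi_j\beta_j^2=o(D)$.

\paragraph{Step 2 -- Intercepts and variances.} The coefficients of $t^lx^0$ give
\[
\sum_{j\in J_z}\pi_j\sum_{n_1+2n_2=l}\frac{\alpha_j^{n_1}(b_j/2)^{n_2}}{n_1!\,n_2!}=o(D),\qquad l=1,\dots,\rb.
\]
We finish with the rescaling argument of \citet{HN}. Let $M=\max_{j\in J_z}\max\{|\alpha_j|,|b_j|^{1/2}\}$, which tends to zero. If $M^{\rb}$ is not $o(D)$, pass to a subsequence on which $D=O(M^{\rb})$ and
\[
\pi_j\to\lambda_j\ge\overline c_0,\qquad\alpha_j/M\to A_j,\qquad b_j/(2M^2)\to B_j.
\]
Dividing the $l$th relation by $M^l$ shows that these limits solve \eqref{eq:system} with $r=\rb$ and $|J_z|$ terms. By the choice of $M$, the $A_j$ and $B_j$ are not all zero. If all $A_j$ vanished, the equation $l=4$ would force all $B_j$ to vanish. So some $A_j\ne0$, which contradicts the definition of $\rb$.

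Hence $|\alpha_j|^{\rb}+|b_j|^{\lceil\rb/2\rceil}=O(M^{\rb})=o(D)$. With Step~1 this gives $D=o(D)$, a contradiction.\qed

\section{Discussion}

The quartic in Section~\ref{sec:proofmain} explains why (O.1) is the condition that matters. A spread in the variances appears at order $t^4$ as a sum of squares, where nothing of the same size can cancel it. A spread in the means appears at order $t^2$, where a shift of the variance could cancel it. Condition (O.1) rules out this cancellation.

As in the original proof, the constant in \eqref{eq:inverse} comes from compactness, so we do not learn how it depends on $G_0$ or $k$. It would also be useful to know how far (A.2) can be relaxed. Our argument works unchanged if (A.2) and (O.1) both hold for the law of $X$ conditioned on one set of positive probability, while Example~\ref{ex:counter} shows that (A.2) cannot simply be omitted.

\appendix
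\section{Convergence rate of density estimation}\label{app:density}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Describe $G\in\Ocal_k(\Omega)$ by $\xi=(\pi_j,\eta_j)_{j\le k}$, allowing zero weights. Then $\xi$ lies in a bounded subset of $\R^m$. For $|\mu|\le\overline\mu$ and $\underline\gamma\le\sigma\le\overline\gamma$, the density $f(y|\mu,\sigma)$ and its first derivatives in $\mu$ and $\sigma$ are bounded by $C_1e^{-|y|}$. By (A.1),
\[
|p_\xi-p_{\xi'}|\le\|\xi-\xi'\|\,\Lambda,
\qquad
\Lambda(x,y)=C_1\bigl(k+2L(x)\bigr)e^{-|y|}\,\overline f(x),
\]
and $I=\int\Lambda$ is finite.

Let $\mathcal N$ be a maximal $n^{-2}$-separated subset of $\{\xi:h^2(p_\xi,p_{G_0})\ge s\}$. Comparing volumes gives $|\mathcal N|\le C_2n^{2m}$. For $\xi\in\mathcal N$ put $U_\xi=p_\xi+n^{-2}\Lambda$.

If $h^2(p_{\Gn},p_{G_0})\ge s$, then $p_{\Gn}\le U_\xi$ for some $\xi\in\mathcal N$. The likelihood of $\Gn$ is at least that of $G_0$, so $\prod_i(U_\xi/p_{G_0})(X_i,Y_i)\ge1$. For fixed $\xi$, apply Markov's inequality to the square root of this product. The probability that the product is at least one is at most
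\[
\Bigl(\int\sqrt{U_\xi\,p_{G_0}}\Bigr)^n
\le\Bigl(\int\sqrt{p_\xi\,p_{G_0}}+\frac1n\int\sqrt{\Lambda\,p_{G_0}}\Bigr)^n
\le\Bigl(1-s+\frac{\sqrt I}{n}\Bigr)^n
\le e^{\sqrt I-ns},
\]
where the second inequality uses Cauchy--Schwarz. Summing over $\mathcal N$ proves the proposition with $C=C_2e^{\sqrt I}$.
\end{proof}

\end{document}
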